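# Proving Convergence of Extracted Decision Trees by Compactness

Claude

*Autonomous unpublished manuscript*

A blackbox classifier can be summarized by a greedy decision tree grown on freshly sampled inputs. Bastani, Bastani and Kim showed that this tree approaches the exact greedy tree as the number of samples per node increases. Their proof follows the estimation error from each node to its children. We give a short proof that tracks no such error. Trees of a given depth form a compact space, and being greedy is a list of weak inequalities that survive passage to the limit. Hence the exact tree is the only possible limit point. The only limit theorem we use is the strong law of large numbers for coin flips. The proof covers every dimension, and needs only continuous marginal distribution functions in place of a bounded, continuous, compactly supported density.

*Key words*: decision trees, model extraction, active sampling, consistency, compactness

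## 1. Introduction

An expert who audits a predictive model through a small decision tree needs to know that the tree reflects the model, and not the accidents of one sample. Bastani, Bastani and Kim (henceforth BBK) address this concern in *Interpreting Predictive Models for Human-in-the-Loop Analytics*. At each node, their algorithm draws $n$ new inputs, labels them with the model, and takes the split with the largest Gini gain. Their main result (Theorem 2 there) says that for large $n$, with high probability, the output agrees on most inputs with the *exact tree*, which is grown from the input distribution itself.

The apparent obstacle is that errors compound. A misplaced threshold changes the population at the nodes below it, and so changes their splits. BBK control this effect one level at a time. We instead take a limit of the entire tree, and only then ask which tree it is. At that point there is no error left to compound.

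### 1.1. Contributions

**Proof.** Our argument has three ingredients. First, the Gini impurity is a continuous, homogeneous function of the class masses, so conditioning can be dropped and small cells need no special care. Second, active sampling can be realized by reading fixed i.i.d. streams, so a single event of probability one handles all data-dependent cells. Third, limits of greedy trees are greedy. This last step treats features, thresholds and labels together, at all depths. There is one lemma, and we prove it directly from the strong law.

**Scope.** We obtain the full conclusion of BBK under a weaker assumption on the inputs (Theorem 1). In particular, their Gaussian mixtures need not be truncated. Their theorem is stated for complete trees. As a supplement, we also treat best-first trees of any size (Theorem 2).

### 1.2. Related Work

**Whole trees.** The only earlier proof of this theorem that we know is that of BBK, which also appears in Bastani et al. (2017). It combines a quantitative uniform law of large numbers, a case analysis giving uniform convergence of the gain, a gap around each maximizer, an induction on the $L^1$ distance between node densities, and a separate concentration argument for labels. The induction is written out for one feature. Our Lemma 1 takes the place of the uniform law, and one passage to the limit takes the place of the other four steps.

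The closest related result is Lemma 3 of Scornet et al. (2015), who compare empirical and theoretical sequences of cuts in additive regression models using stochastic equicontinuity. Huang et al. (2025) prove consistency of distilled subgroups under smoothness and separability conditions, building on rates for a single split.

**Single splits.** Banerjee and McKeague (2007) study the asymptotics of one split point. Zhou et al. (2018) and Lu and Lee (2022) study the stability of splits in distillation. For a covariance criterion, Zhang and Ma (2026) get consistency at a fixed node from a Vapnik–Chervonenkis uniform law and an argmax theorem. Applying that route to a whole tree still requires control of the random cells. We use neither tool.

**Classical ideas.** Consistency through compactness goes back to Wald (1949), and the fact that limits of maximizers are maximizers underlies the maximum theorem of Berge (1963). Lemma 1 is the familiar sandwich behind the Glivenko–Cantelli theorem; see also Varadarajan (1958) for the use of countably many strong laws. Breiman and Shang (1996) grow trees by rejection sampling, which for us is only a proof device. The bound on the impurity of a small cell is also used by BBK. Our contribution is to combine these ideas at the level of the whole tree.

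## 2. Problem Formulation

Fix a distribution $P$ on $\mathbb R^d$ and a measurable classifier $f:\mathbb R^d\to[m]=\{1,\dots,m\}$. We allow infinite thresholds so that the space of trees is compact.

**Definition 1.** A *split* is a set $S=\{x: x_i\le t\}$, with feature $i\in[d]$ and threshold $t\in[-\infty,\infty]$. A *constraint* is a split or its complement. A *conjunction* is a finite list of constraints, and also stands for their intersection. We write $C_n\to C$ if, for large $n$, the lists $C_n$ and $C$ differ only in their thresholds, and the thresholds of $C_n$ converge to those of $C$.

**Definition 2.** Fix the complete binary tree with $D\ge2$ levels. A *decision tree* $T$ assigns a split $S_v=\{x_{i_v}\le t_v\}$ to each internal node $v$ and a label $y_w\in[m]$ to each leaf $w$. The root has *cell* $\mathbb R^d$, and the children of a node with cell $C_v$ have cells $C_v\cap S_v$ and $C_v\setminus S_v$. We set $T(x)=y_w$ on the cell of the leaf $w$.

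We write $T_n\to T$ if the features and labels eventually agree and the thresholds converge. The cells then converge as conjunctions. There are finitely many choices of features and labels, and $[-\infty,\infty]$ is compact. Thus *every sequence of trees has a convergent subsequence*.

## 3. Decision Tree Extraction

**The gain.** For a distribution $Q$ and a conjunction $C$, let
$$Q[C]=\big(Q(C\cap\{f=y\})\big)_{y\in[m]}$$
be the vector of class masses. The weighted Gini impurity of $C$ (Breiman et al. 1984) is $h(Q[C])$, where
$$h(a)=\|a\|_1-\frac{\|a\|_2^2}{\|a\|_1},\qquad h(0)=0 .$$
Since $0\le h(a)\le\|a\|_1$, the function $h$ is continuous on all of $[0,\infty)^m$. The gain from splitting $C$ by $S$ is
$$G(C,S;Q)=h(Q[C])-h(Q[C\cap S])-h(Q[C\setminus S]).$$
It vanishes if either part has mass zero. Since $h(\lambda a)=\lambda h(a)$ for $\lambda>0$, we have
$$G(C,S;\,Q\mid C)=G(C,S;Q)/Q(C)\qquad\text{if }Q(C)>0. \tag{1}$$
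The left side is the gain that BBK maximize.

**Definition 3.** A tree is *$Q$-greedy at* an internal node $v$ if
$$G(C_v,S_v;Q)\ge G(C_v,S;Q)\quad\text{for every split $S$ with finite threshold}, \tag{2}$$
$$Q[C_w]_{y_w}\ge Q[C_w]_y\quad\text{for every leaf child $w$ of $v$ and every }y\in[m]. \tag{3}$$

Conditioning on $C_v$ divides both sides of (2) and (3) by $Q(C_v)$. So when $Q(C_v)>0$, being $Q$-greedy at $v$ is the same as being $(Q\mid C_v)$-greedy at $v$.

**Growing the tree.** The extracted tree $T_n$ is built from the root down. At each internal node $v$, the algorithm draws $n$ fresh independent points from $P\mid C_v$, with empirical distribution $\hat P_v$. It picks a split with finite threshold, and labels for any leaf children, that make the tree $\hat P_v$-greedy at $v$. Ties are broken by any measurable rule. If $P(C_v)=0$, sampling is undefined, and we allow any choices at $v$.

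**Sampling points.** The theorem concerns only the law of each $T_n$, so we may realize the samples as we like. Give each internal node $v$ its own infinite stream of i.i.d. points from $P$. The streams are independent, and the same streams serve for every $n$. Let $P_{v,M}$ be the empirical distribution of the first $M$ points of stream $v$, and put
$$\mathcal E_n=\{P\}\cup\{P_{v,M}: v\text{ internal},\ M\ge n\}.$$

If $P(C_v)>0$, node $v$ uses the first $n$ points of its stream that land in $C_v$. The cell is chosen by the ancestors of $v$, independently of this stream, so these points exist almost surely and have the required law. If the last of them has position $M$, then $M\ge n$ and $\hat P_v=P_{v,M}\mid C_v$. Hence $T_n$ is $P_{v,M}$-greedy at $v$. If $P(C_v)=0$, then $T_n$ is $P$-greedy at $v$, because (2) and (3) read $0\ge0$. So almost surely, for all $n$ and all internal $v$,
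$$T_n\text{ is $Q_{n,v}$-greedy at $v$ for some }Q_{n,v}\in\mathcal E_n. \tag{4}$$

## 4. Theoretical Guarantees

**Exact tree.** The exact tree $T^*$ is grown by the same rule, with $P\mid C_v$ in place of $\hat P_v$.

**Assumptions.** BBK require a bounded, continuous density with bounded support. The mere existence of a density implies our first assumption.

**Assumption 1.** Each marginal distribution function $F_i(t)=P(x_i\le t)$ is continuous.

The second is their uniqueness assumption, together with their standing condition that the maximal gain is never zero.

**Assumption 2.** In the construction of $T^*$, each best split is unique and has positive gain, and each leaf has a unique majority label.

Positive gain gives both children positive mass, so every cell of $T^*$ has positive mass. It also rules out infinite thresholds, whose gain is zero. Therefore (2) and (3) with $Q=P$, read from the root down, force every choice:
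$$T^*\text{ is the only tree that is $P$-greedy at every internal node.} \tag{5}$$

**Convergence.** We use the same notion of accuracy as BBK.

**Definition 4.** The tree $T_n$ is *$(\epsilon,\delta)$-exact* if, with probability at least $1-\delta$ over the samples, $P\{x:T_n(x)\ne T^*(x)\}\le\epsilon$.

**Main result.** The following contains Theorem 2 of BBK.

**Theorem 1 (Complete Trees).** *Under Assumptions 1 and 2, for any $\epsilon,\delta>0$, the tree $T_n$ is $(\epsilon,\delta)$-exact for all sufficiently large $n$.*

### 4.1. Proof Overview of Theorem 1

We let $n\to\infty$ in (4) and identify the limit by (5). For this, we need class masses to converge even while the thresholds move.

**Lemma 1.** *Under Assumption 1, with probability one, the following holds: for all sequences $Q_n\in\mathcal E_n$ and all conjunctions $C_n\to C$, we have $Q_n[C_n]\to P[C]$.*

One event serves for all sequences, so they may depend on the data. Since the sets $\mathcal E_n$ decrease, the lemma also applies along subsequences. It is proved in Appendix A by trapping $C_n$ between two fixed conjunctions.

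### 4.2. Proof of Theorem 1

Fix an outcome for which (4) and the conclusion of Lemma 1 hold. Write $C_{n,v}$, $S_{n,v}$ and $t_{n,v}$ for the cells, splits and thresholds of $T_n$.

***Proving $T_n\to T^*$.*** Let $T$ be the limit of any convergent subsequence of $(T_n)$. Fix an internal node $v$ and a split $S$ with finite threshold. By (4), inequalities (2) and (3) hold for $T_n$ and $Q_{n,v}$. Their two sides are continuous functions of the class masses of
$$C_{n,v},\qquad C_{n,v}\cap S_{n,v},\qquad C_{n,v}\setminus S_{n,v},\qquad C_{n,v}\cap S,\qquad C_{n,v}\setminus S .$$
Along the subsequence, each of these conjunctions converges to its counterpart for $T$. By Lemma 1, inequalities (2) and (3) therefore hold for $T$ and $P$. Since $v$ and $S$ were arbitrary, (5) gives $T=T^*$. Thus $T^*$ is the only limit point of $(T_n)$, and compactness gives $T_n\to T^*$.

***Bounding the disagreement.*** For large $n$, the trees $T_n$ and $T^*$ have the same features $i_v$ and the same labels. They can then disagree at $x$ only if $x$ lies in exactly one of $S_{n,v}$ and $S_v^*$ for some $v$. By Assumption 1,
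$$P\{x:T_n(x)\ne T^*(x)\}\le\sum_{v\text{ internal}}\big|F_{i_v}(t_{n,v})-F_{i_v}(t_v^*)\big|\longrightarrow0 .$$
The left side thus tends to zero almost surely, and hence in probability. This is the assertion of the theorem. □

## 5. Discussion

Theorem 1 does not depend on this section, which covers other conventions for growing the tree.

**No splits.** We took $D\ge2$ because BBK initialize the root label from a fixed training set, which $n$ does not affect. If $D=1$ and the root is labeled from $n$ samples, as in their proof, our argument applies with only (3), imposed at the root.

**Early stopping.** An implementation may leave a node unsplit when its best sampled gain is zero, as happens at a pure node. By Lemma 1 and §4.2,
$$G(C_{n,v},S_{n,v};Q_{n,v})\to G(C_v^*,S_v^*;P)>0 .$$
Almost surely, such a rule is never triggered once $n$ is large, so Theorem 1 holds for it as well.

**Best-first growth.** Without the restriction to complete trees, the algorithm of BBK grows $k\ge2$ leaves in $k-1$ steps. Each leaf $u$ receives $n$ samples when it is created. Each step picks a current leaf $u$ and a split $S$ with finite threshold that maximize $G(C_u,S;\hat P_u)$, and labels the two children by majority under $\hat P_u$. We allow any behavior once the maximum is zero or some cell has probability zero. The exact procedure uses $P\mid C_u$ instead. Two leaves can now tie, so we must assume that the exact tree is still well defined.

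**Theorem 2 (Best-First Trees).** *Let Assumption 1 hold. Suppose that, however ties are broken, the exact best-first procedure finds positive gain at every step and ends with the same tree $T^*$. Then for any $\epsilon,\delta>0$, the extracted best-first tree is $(\epsilon,\delta)$-exact for all sufficiently large $n$.*

The proof, in Appendix B, uses the same passage to the limit.

## 6. Conclusion

Extracted trees converge because they lie in a compact space, their defining inequalities pass to the limit, and the limiting inequalities have one solution. Like the theorem of BBK, ours gives no explicit sample size. An explicit bound would need a quantitative form of Assumption 2.

## References

Moulinath Banerjee and Ian W. McKeague. Confidence sets for split points in decision trees. *The Annals of Statistics*, 35(2):543–574, 2007.

Hamsa Bastani, Osbert Bastani, and Carolyn Kim. Interpreting predictive models for human-in-the-loop analytics. Working paper. (Cited as BBK.)

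Osbert Bastani, Carolyn Kim, and Hamsa Bastani. Interpreting blackbox models via model extraction. *arXiv:1705.08504*, 2017.

Claude Berge. *Topological Spaces*. Oliver and Boyd, 1963.

Leo Breiman, Jerome Friedman, Richard A. Olshen, and Charles J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

Leo Breiman and Nong Shang. Born again trees. Technical report, University of California, Berkeley, 1996.

Melody Huang, Tiffany M. Tang, and Ana M. Kenney. Distilling heterogeneous treatment effects: Stable subgroup estimation in causal inference. *arXiv:2502.07275*, 2025.

Xuetao Lu and J. Jack Lee. Distillation decision tree. *arXiv:2206.04661*, 2022.

Erwan Scornet, Gérard Biau, and Jean-Philippe Vert. Consistency of random forests. *The Annals of Statistics*, 43(4):1716–1741, 2015.

V. S. Varadarajan. On the convergence of sample probability distributions. *Sankhyā*, 19:23–26, 1958.

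Abraham Wald. Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20(4):595–601, 1949.

Likun Zhang and Wei Ma. Covariance-driven regression trees: Reducing overfitting in CART. *arXiv:2601.07281*, 2026.

Yichen Zhou, Zhengze Zhou, and Giles Hooker. Approximation trees: Statistical stability in model distillation. *arXiv:1808.07573*, 2018.

## Appendix

### A. Proof of Main Lemma

Call a conjunction *rational* if its thresholds lie in $\mathbb Q\cup\{\pm\infty\}$. There are countably many of these. By the strong law of large numbers, almost surely $P_{v,M}[R]\to P[R]$ as $M\to\infty$, for every stream $v$ and every rational $R$. Fix such an outcome, and let $Q_n\in\mathcal E_n$ and $C_n\to C$. There are finitely many streams, so $Q_n[R]\to P[R]$ for every rational $R$.

Let $\eta>0$. Around each threshold of $C$, choose an interval with rational or infinite endpoints that is a neighborhood of it in $[-\infty,\infty]$. Form $R^-$ by moving each threshold to the endpoint that tightens its constraint, and $R^+$ by moving it to the other endpoint. Each point of $R^+\setminus R^-$ has some constrained coordinate in the corresponding interval. By Assumption 1, each $F_i$ is continuous on $[-\infty,\infty]$, so the intervals can be chosen with $P(R^+\setminus R^-)\le\eta$.

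For large $n$, we have $R^-\subseteq C_n\subseteq R^+$. Hence, for each label $y$,
$$P[R^-]_y\le\liminf_n Q_n[C_n]_y\le\limsup_n Q_n[C_n]_y\le P[R^+]_y .$$
The outer terms differ by at most $\eta$, and $P[C]_y$ lies between them because $R^-\subseteq C\subseteq R^+$. Letting $\eta\to0$ proves the lemma. □

### B. Proof of Theorem 2

Only finitely many node positions can be reached in $k-1$ steps. Give each a stream as in §3, and fix an outcome for which all requested samples exist and the conclusion of Lemma 1 holds. Start from any subsequence of sample sizes. We claim that for each $j\le k-1$ it has a further subsequence along which the tree after $j$ steps has a fixed shape and converges to the tree after $j$ steps of some exact run. For $j=0$, both are the unlabeled root.

Suppose the claim holds for some $j<k-1$. Each leaf $u$ of the limit has $P(C_u)>0$, because the earlier exact gains were positive. By Lemma 1 with $Q_n=P$, also $P(C_{n,u})>0$ for large $n$. So the sample at $u$ has the form $\hat P_{n,u}=Q_{n,u}\mid C_{n,u}$ with $Q_{n,u}\in\mathcal E_n$. By (1) and Lemma 1,
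$$G(C_{n,u},S_n;\hat P_{n,u})\to G(C_u,S;\,P\mid C_u)\qquad\text{whenever }S_n\to S. \tag{6}$$
Some exact gain is positive, so for large $n$ the best sampled gain is positive and step $j+1$ follows the greedy rule.

Refine the subsequence so that the chosen leaf, the chosen feature and the two new labels are constant, and the threshold converges. The chosen pair of leaf and split has sampled gain at least that of any fixed competing pair. By (6), its limit maximizes the exact gain. That gain is positive, so the limiting threshold is finite. By Lemma 1, inequality (3) for the new labels also passes to the limit. The limit is therefore a valid exact step, which proves the claim for $j+1$.

Every exact run ends in $T^*$. So every subsequence of $(T_n)$ has a further subsequence converging to $T^*$, and hence $T_n\to T^*$. The disagreement bound of §4.2 finishes the proof. □
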